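# Tractability and Optimal Recall of Coherent Sample-based Explainers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amgoud, Cooper and Debbaoui determined which combinations of ten axioms a sample-based explainer can satisfy. We strengthen their theorem by determining which combinations can be satisfied in polynomial time. Every other compatible combination needs exponentially many queries to a black-box classifier, and remains hard for circuits unless NP = RP. One of the maximal tractable combinations is new: polynomially many queries extend any dataset so that each original instance has an explanation that is subset-minimal on the extended dataset and coherent with the other explanations. We also address their open problem of recovering as many real explanations as possible. On a dataset of $m$ instances, a coherent explainer with polynomially many queries can recover a fraction $(1-\varepsilon)/m$ of the real explanations of every instance. No such explainer can guarantee $(1+\varepsilon)/m$.

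## 1 Introduction

A sufficient reason for a decision is a set of feature values that forces it. For a black-box classifier, verifying such a reason may take exponentially many evaluations. Sample-based explainers avoid this cost by checking reasons against a dataset [2, 5, 10]. Their explanations can, however, contradict each other: an unseen instance may satisfy reasons for two different classes. The axiom of *Coherence* forbids this. It cannot hold if every instance must receive an explanation (*Success*) that is subset-minimal on the dataset (*Irreducibility*) [2, 4, 5].

Amgoud, Cooper and Debbaoui [4] placed this conflict in a system of ten axioms and proved that there are exactly five maximal compatible sets. Their theorem concerns existence only. Just two of the five sets contain both Success and Coherence, and both are witnessed by explainers that inspect the entire feature space. The polynomial-time coherent explainers of [4] all violate *Strong Irreducibility*, which only forbids literals whose removal leaves a truly sufficient reason. The same paper asks for tractable coherent explainers that recover as many truly sufficient, or *real*, explanations as possible.

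We determine what remains of this classification when explainers have to be efficient. Our contributions are as follows.

- We identify **all tractable sets of axioms**, and prove an exponential lower bound for every other compatible set (Theorem 1). We also give the full classification when only one explanation has to be found (Theorem 2).
- We construct what is, to our knowledge, the **first tractable explainer with Success, Coherence and Strong Irreducibility** (Theorem 3).
- We show that the best fraction of real explanations that a coherent explainer can guarantee with polynomially many queries is **$1/m$**, with a sharp leading constant (Theorems 4 and 5). For the tractable coherent explainers of [4], this fraction can be exponentially small in $m$.
- We show that coherently recovering **all** real explanations of size at most $k$ costs $2^{\Theta(k)}$, up to polynomial factors (Theorem 6).

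Section 2 recalls the framework and Section 3 states the classifications. Section 4 presents the new explainers, and Section 5 gives an example. Sections 6 and 7 discuss the results and earlier work. The proofs are in the appendices.

## 2 Sample-based Explainers and Their Cost

We use the framework of [4]. A *theory* $\mathbb T$ has features $f_1,\dots,f_n$, each with a finite domain of at least two values, and a finite set of at least two classes. A *literal* is a feature-value pair. A set of literals is *consistent*, or a *partial assignment*, if it gives each feature at most one value. An *instance* gives each feature exactly one value, and $\mathbb F$ is the set of instances. A *classifier* $\kappa$ maps $\mathbb F$ to the classes.

**Definition 1.** A *question* is a tuple $\mathbf Q=\langle\mathbb T,\kappa,\mathcal D,x\rangle$ with $x\in\mathcal D\subseteq\mathbb F$. An *explainer* $\mathbf L$ maps each question to a set of partial assignments.

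We put $m=|\mathcal D|$. A *rival* of $x$ is any $y\in\mathcal D$ with $\kappa(y)\ne\kappa(x)$. We write $x|_A$ for the literals of $x$ on the set of features $A$, and $y[E]$ for the instance obtained by overwriting $y$ with $E$.

**Definition 2.** Let $W\subseteq\mathbb F$. A partial assignment $E$ is *$W$-valid* for $x$ if $\kappa(w)=\kappa(x)$ whenever $E\subseteq w\in W$. It is *$W$-concise* if, in addition, no $E\setminus\{l\}$ with $l\in E$ is $W$-valid. It is *real* if it is $\mathbb F$-valid.

| Axiom | Requirement for every $\mathbf Q=\langle\mathbb T,\kappa,\mathcal D,x\rangle$ |
|---|---|
| Feasibility | Each $E\in\mathbf L(\mathbf Q)$ is a subset of $x$. |
| Validity | Each $E\in\mathbf L(\mathbf Q)$ is $\mathcal D$-valid. |
| Success | $\mathbf L(\mathbf Q)\neq\emptyset$. |
| Coherence | If $y$ is a rival of $x$, $E\in\mathbf L(\mathbf Q)$ and $E'\in\mathbf L(\langle\mathbb T,\kappa,\mathcal D,y\rangle)$, then $E\cup E'$ is inconsistent. |
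| Irreducibility | If $l\in E\in\mathbf L(\mathbf Q)$, then $E\setminus\{l\}$ is not $\mathcal D$-valid. |
| Strong Irreducibility | If $l\in E\in\mathbf L(\mathbf Q)$, then $E\setminus\{l\}$ is not real. |
| Completeness | Each $\mathcal D$-valid subset of $x$ is in $\mathbf L(\mathbf Q)$. |
| Strong Completeness | Each real subset of $x$ is in $\mathbf L(\mathbf Q)$. |
| Monotonicity | If $\mathcal D\subseteq\mathcal D'$, then $\mathbf L(\mathbf Q)\subseteq\mathbf L(\langle\mathbb T,\kappa,\mathcal D',x\rangle)$. |
| Counter-Monotonicity (CM) | If $\mathcal D\subseteq\mathcal D'$, then $\mathbf L(\mathbf Q)\supseteq\mathbf L(\langle\mathbb T,\kappa,\mathcal D',x\rangle)$. |

*Table 1. The axioms of [4].*

As in [4], Feasibility and Validity are mandatory. **Every set of axioms below implicitly includes them.** The explainers $\mathbf L_{dw}$, $\mathbf L_{dc}$ and $\mathbf L_w$ return, respectively, all $\mathcal D$-valid, all $\mathcal D$-concise and all real subsets of $x$.

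**Property 1** ([4, Theorems 2 and 3]). *The maximal sets of axioms satisfied by some explainer are:*

- $(\mathbf C_1)$ *Success, Completeness, Strong Completeness, CM.*
- $(\mathbf C_2)$ *Success, Irreducibility, Strong Irreducibility.*
- $(\mathbf C_3)$ *Success, Coherence, Monotonicity, CM, Strong Completeness.*
- $(\mathbf C_4)$ *Success, Coherence, Monotonicity, CM, Strong Irreducibility.*
- $(\mathbf C_5)$ *Coherence, Irreducibility, Strong Irreducibility, Monotonicity, CM.*

*The sets $\mathbf C_1,\mathbf C_2,\mathbf C_3,\mathbf C_5$ are satisfied, respectively, by $\mathbf L_{dw},\mathbf L_{dc},\mathbf L_w$ and the explainer that returns no explanation.*

An algorithm receives $\mathbb T$, $x$, and $\mathcal D$ with its classes. It may *query* the class of any instance at unit cost. Algorithms are deterministic unless stated otherwise.

**Definition 3.** A *tester* for $\mathbf L$ decides whether a given $E$ is in $\mathbf L(\mathbf Q)$. A *finder* returns a member of $\mathbf L(\mathbf Q)$ or reports that there is none. An explainer is *tractable* if it has a polynomial-time tester and finder, and *weakly tractable* if it has a polynomial-time finder. A set of axioms is (weakly) tractable if some (weakly) tractable explainer satisfies it.

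To quantify the open problem of [4], we count the real explanations that are returned.

**Definition 4.** The *recall* of $\mathbf L$ on $\mathbf Q$ is $|\mathbf L(\mathbf Q)\cap\mathbf L_w(\mathbf Q)|\,/\,|\mathbf L_w(\mathbf Q)|$.

Call an explainer *passive* if it depends on $\kappa$ only through its values on $\mathcal D$. The three tractable coherent explainers of [4] (trivial, irrefutable, and based on a decision tree learnt from $\mathcal D$) are passive. The following limits therefore apply to all of them.

**Proposition 1.** *Let $\mathbf L$ be passive and satisfy Feasibility, Validity, Success and Coherence. Then $\mathbf L$ violates Strong Irreducibility. For every even $m$, its recall is at most $2^{1-m/4}$ on some question with $m$ instances and $m$ Boolean features.*

## 3 Tractable Sets of Axioms

Our first theorem refines Property 1. The sets $\mathbf C_1,\mathbf C_2,\mathbf C_5$ survive, while $\mathbf C_3$ and $\mathbf C_4$ give way to two smaller sets. Query lower bounds are worst-case bounds that hold for infinitely many $n$.

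**Theorem 1.** *The maximal tractable sets of axioms are exactly $\mathbf C_1$, $\mathbf C_2$, $\mathbf C_5$ and*

- $(\mathbf C_6)$ *Success, Coherence, Monotonicity, CM.*
- $(\mathbf C_7)$ *Success, Coherence, Strong Irreducibility.*

*Every compatible set contained in none of these includes one of*

- $(\mathbf H_1)$ *Strong Completeness, Coherence.*
- $(\mathbf H_2)$ *Strong Completeness, Monotonicity.*
- $(\mathbf H_3)$ *Success, Strong Irreducibility, Monotonicity.*
- $(\mathbf H_4)$ *Success, Strong Irreducibility, CM.*

*Any tester for an explainer satisfying one of these four sets needs $2^{\Omega(n)}$ queries, even with Boolean features, two classes and $m\le2$. Unless $\mathrm{NP}=\mathrm{RP}$, the maximal tractable sets are the same when the classifier is given as a circuit.*

A user may only want one explanation. This admits more sets of axioms, but still not $\mathbf C_4$.

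**Theorem 2.** *The maximal weakly tractable sets of axioms are exactly $\mathbf C_1,\mathbf C_2,\mathbf C_3,\mathbf C_5,\mathbf C_7$ and $\mathbf H_4$. Every compatible set contained in none of these includes $\mathbf H_3$ or*

- $(\mathbf H_5)$ *Success, Coherence, Strong Irreducibility, CM.*

*A finder needs $2^n-1$ queries under $\mathbf H_3$ and $n^{\Omega(\log n)}$ queries under $\mathbf H_5$, even with Boolean features, two classes and $m\le n$.*

## 4 Coherent Explainers that Query the Classifier

### 4.1 Active Explainer

If explanations of two classes are consistent, querying an instance that contains both refutes one of them. The difficulty is termination, because there are exponentially many replacements. We arrange the queries so that an accepted explanation is never refuted later.

**Definition 5.** Let $x\in\mathcal D\subseteq W$. A set $E\subseteq x$ is *$W$-secure* if it is $W$-valid for $x$ and, for every rival $y$, it is inconsistent with every subset of $y$ that is $W$-valid for $y$.

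Rivals always belong to $\mathcal D$. For $W=\mathcal D$, this is the irrefutability of [4]. Let $y_E=y\cap y[E]$, the largest subset of $y$ consistent with $E$. As in the proof of [4, Theorem 17], it is enough to examine this one subset of each rival.

The procedure $\mathrm{Check}(x,E)$ updates a global set $W$, initially $\mathcal D$.

1. If $E$ is not $W$-valid for $x$, reject.
2. For each rival $y$ of $x$ in turn: if $y_E$ is $W$-valid for $y$, then query $y[E]$, add it to $W$, and reject if its class is not $\kappa(x)$.
3. Accept.

**Proposition 2.** *After a rejection, $E$ is not $W$-valid. After an acceptance, $E$ is $W$-secure. A $W$-secure set remains so during all later calls.*

Now process the instances of $\mathcal D$ and their literals in a fixed order. For each $x$, start from $E_x=x$. For each $l\in x$, delete $l$ from $E_x$ if $\mathrm{Check}(x,E_x\setminus\{l\})$ accepts. Let $W^*$ be the final value of $W$.

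**Definition 6.** The *active explainer* $\mathbf L_{ac}$ returns the subsets of $x$ that are $W^*$-concise and $W^*$-secure.

**Theorem 3.** *The set $W^*$ is computed in polynomial time with at most $nm(m-1)$ queries, and every $E_x$ is $W^*$-concise and $W^*$-secure. The explainer $\mathbf L_{ac}$ is tractable and satisfies $\mathbf C_7$.*

This gives more than $\mathbf C_7$ requires. Every retained literal comes with an observed counterexample to its removal, and no observed instance refutes an explanation. Moreover, each explanation is inconsistent with every real explanation of every rival.

### 4.2 Balanced Explainer

By Theorem 1, a tractable coherent explainer cannot always have recall 1. To obtain the best possible recall, we settle conflicts between nearby instances by queries. Conflicts between distant instances are settled by a weighted vote, tuned to give all instances an equal share.

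Fix $0<\varepsilon<1$ and let $\ell=\lceil\log_{4/3}(4m^3/\varepsilon)\rceil$. Two instances are *near* if they differ on at most $\ell$ features, and *far* otherwise. The *parameters* are a map $h_i$ from the domain of $f_i$ to $\{-1,1\}$ for each $i$, and a rational weight $\lambda_x$ for each $x\in\mathcal D$. With $x_i$ the value of $f_i$ in $x$, put

$$\Delta(x,y)=\{i: h_i(x_i)\ne h_i(y_i)\},\qquad M(x,y,E)=\lambda_x-\lambda_y+\sum_{i\in\Delta(x,y)}\eta_i(E)\,2^i .$$

Here $\eta_i(E)=1$ if $E$ assigns $f_i$, and $\eta_i(E)=-1$ otherwise.

**Definition 7.** The *balanced explainer* $\mathbf L_{ba}$ returns $x$ and every $\mathcal D$-valid $E\subseteq x$ such that:

- for each near rival $y$, every instance $z$ with $E\subseteq z\subseteq x\cup y$ has class $\kappa(x)$;
- for each far rival $y$, $M(x,y,E)>0$.

**Theorem 4.** *For any parameters, $\mathbf L_{ba}$ satisfies Feasibility, Validity, Success and Coherence. Given the parameters, it has a tester that makes at most $m2^\ell=\mathrm{poly}(m/\varepsilon)$ queries and runs in time polynomial in its input and $1/\varepsilon$.*

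*For every $\mathcal D$, there are parameters of polynomial size giving recall at least $(1-\varepsilon)/m$ for every classifier and every $x\in\mathcal D$. A randomised algorithm that never consults $\kappa$ finds them with probability at least $1-\delta$, in time polynomial in its input, $1/\varepsilon$ and $\log(1/\delta)$.*

Neither the recall guarantee nor the number of queries depends on $n$. The constant in the guarantee cannot be improved.

**Theorem 5.** *Fix $\varepsilon>0$ and a power of two $m\ge2$. Suppose that $\mathbf L$ satisfies Coherence and has recall at least $(1+\varepsilon)/m$ on all questions with $m$ instances, Boolean features and two classes. Then every tester for $\mathbf L$ needs $2^{\Omega(n^{1/3})}$ queries.*

### 4.3 Short Explanations

Recall gives the same weight to long and short explanations. If only short ones matter, all of them can be recovered. Polynomial time reaches logarithmic size and no further.

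**Theorem 6.** *For every $k\geq1$, some explainer satisfies Feasibility, Validity, Success and Coherence, returns all real subsets of $x$ of size at most $k$, and has a tester running in time $2^{O(k)}$ times a polynomial. Any tester for such an explainer needs $\frac12(3/2)^k$ queries, for every odd $n>4k$ and $m=2$.*

## 5 Worked Example

Take four Boolean features, $\kappa=f_1\vee f_2$ and $\mathcal D=\{1000,0100,0010,0001\}$. We write a dash for an unassigned feature. The explanations `1---` of $1000$ and `--1-` of $0010$ are both $\mathcal D$-concise. They violate Coherence, since $1010$ contains both.

The irrefutable explainer of [4] discards both. For $1000$ it keeps only `1-00` and `1000`, which are two of the eight real explanations.

Processing instances and features in the listed order, the active explainer queries $0000$, $1010$, $1001$, $0110$ and $0101$. It finds `1---` and `-1--` for the two positive instances, and `00--` for both negative ones. These are exactly the prime implicants of the two classes. For the balanced explainer all pairs are near, so it returns every real explanation.

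## 6 Discussion

The compromise suggested in [4] is to keep Success and Coherence and to tolerate unnecessary literals. Proposition 1 shows that passive explainers have no alternative. Theorem 3 shows that polynomially many queries remove the need for it. The resulting explanations are not always real, however, and the added instances serve as evidence without being explained themselves.

The hardness of $\mathbf H_1$ comes from requiring answers that do not depend on earlier requests. Indeed, suppose that Check answers users directly and keeps $W$ between calls. By Proposition 2, it accepts every real explanation submitted to it, its acceptances are coherent, and each call makes fewer than $m$ queries. It is not an explainer in the sense of Definition 1, because its answers can depend on the order of the calls.

## 7 Related Work and Conclusion

Sample-based abductive explanations and their incoherence were studied in [2, 10], and the explainers of [5] choose between Success and Coherence. The closest work is [4]. Its axioms and compatibility theorem are our starting point, and Check extends its irrefutability test with queries. Later papers give scalable algorithms [17], heuristics for small explanations [16], explanations that stay valid as the sample grows [18], and axioms for counterfactuals [3]. We know of no earlier classification by tractability, and of no earlier recall guarantee for tractable coherent explainers.

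Several ingredients come from other areas. Justifying a classifier by patterns in a sample is a theme of logical analysis of data, which also treats nearest-neighbour rules [8]. Querying where candidate hypotheses disagree is a standard principle of active learning [9]. The weights in Theorem 4 come from the optimisation used to construct power diagrams with prescribed cell sizes [6]. On two opposite instances, $\mathbf H_1$ resembles monotonicity reconstruction, which has been studied with memory [1] and without it [7]. Our circuit reduction uses the polynomial designs of [20], and is in the spirit of the link between sensitivity and satisfiability in [14].

We have classified the tractable sets of axioms and found the optimal worst-case recall of coherent explainers. It remains open whether the parameters of Theorem 4 can be computed in deterministic polynomial time. We also do not know whether the bound for $\mathbf H_5$ is tight.

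## A Proofs of Propositions

We repeatedly use two immediate facts. Supersets of a $W$-valid partial assignment are $W$-valid. A set that is not $W$-valid stays so when $W$ grows.

**Proof of Proposition 1.**

▶ Suppose that $\mathbf L$ satisfies Strong Irreducibility, and let $l\in E\in\mathbf L(\mathbf Q)$. Redefine $\kappa$ to be $\kappa(x)$ everywhere outside $\mathcal D$. This leaves $\mathbf L(\mathbf Q)$ unchanged and makes every $\mathcal D$-valid subset of $x$ real. Hence $E\setminus\{l\}$ is not $\mathcal D$-valid. So $\mathbf L$ satisfies Success, Coherence and Irreducibility, contrary to Property 1.

▶ Let $\mathcal D$ consist of the unit vectors $e_1,\dots,e_m$, with half in each of two classes. Consider rivals $e_i,e_j$. An explanation of $e_i$ that omits $(f_j,0)$ is consistent with an explanation of $e_j$ that omits $(f_i,0)$. So one of these two literals belongs to all explanations of the corresponding instance.

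There are $m^2/4$ rival pairs. Thus some $e_i$ has at least $m/4$ compulsory literals, and at most $2^{m-m/4}$ explanations. Extend the labelling of $\mathcal D$ so that $\{(f_i,1)\}$ is real. Then $e_i$ has at least $2^{m-1}$ real explanations. ∎

**Proof of Proposition 2.**

▶ A rejection occurs only when $W$ has an instance that contains $E$ and has a class other than $\kappa(x)$.

▶ Suppose that the call accepts. All instances it added have class $\kappa(x)$, so $E$ is still valid. For each rival $y$, either $y_E$ was already invalid for $y$, or it was refuted by $y[E]\supseteq y_E$. Every subset of $y$ consistent with $E$ lies in $y_E$ and is therefore invalid. So $E$ is secure.

▶ Let $E'\subseteq x'$ be secure just before some call $\mathrm{Check}(x,E)$ adds $z=y[E]$. At that moment $E$ is valid for $x$ and $y_E$ is valid for $y$. Since $\kappa(x)\ne\kappa(y)$, at least one of $x,y$ is a rival of $x'$. So $E'$ is inconsistent with $E$ or with $y_E$. Both are subsets of $z$, hence $E'\not\subseteq z$ and $E'$ stays valid. The valid subsets of rivals can only become fewer, so $E'$ stays secure. ∎

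## B Proofs of Theorems

We use four standard results.

- **Harris–Kleitman inequality** [11, 15]. Upward-closed families $\mathcal A,\mathcal B$ of subsets of an $n$-set satisfy $|\mathcal A\cap\mathcal B|\ge|\mathcal A||\mathcal B|/2^n$.
- **Hoeffding's inequality** [12]. The mean of $k$ uniform draws from a finite population of zeros and ones, with or without replacement, deviates from the population mean by at least $\gamma$ with probability at most $2e^{-2\gamma^2k}$.
- **Valiant–Vazirani theorem** [21]. Suppose that a randomised polynomial-time algorithm rejects all unsatisfiable formulas, and accepts each formula having exactly one model with probability at least $1/2$. Then $\mathrm{NP}=\mathrm{RP}$.
- **Universal sets** [19]. In time $2^{O(t)}n^{O(1)}$, one can construct a family $\mathcal R$ of subsets of an $n$-set such that, whenever $A\subseteq X$ and $|X|\le t$, some $R\in\mathcal R$ has $R\cap X=A$.

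For a Boolean instance $z$, let $\hat z$ be its set of features of value 1 and let $\bar z$ be the opposite instance. For odd $n$, the *majority* classifier gives $z$ class 1 if $|\hat z|>n/2$, and class 0 otherwise.

### Proof of Theorem 1

▶ *Tractable sets.* The explainers $\mathbf L_{dw}$ and $\mathbf L_{dc}$ are tested by scanning $\mathcal D$, and greedy deletion of literals finds an explanation for both. The empty explainer is tractable. The trivial explainer $\mathbf L(\mathbf Q)=\{x\}$ of [4] satisfies $\mathbf C_6$. Theorem 3, whose proof uses only Proposition 2, covers $\mathbf C_7$. If a circuit is given, these algorithms answer their queries by evaluating it.

▶ *Case analysis.* The five listed sets are pairwise incomparable. By Property 1, it remains to consider a subset $\mathbf X$ of $\mathbf C_3$ or $\mathbf C_4$.

Let $\mathbf X\subseteq\mathbf C_3$. If it lacks Strong Completeness, it lies in $\mathbf C_6$. If it lacks both Coherence and Monotonicity, it lies in $\mathbf C_1$. Otherwise it includes $\mathbf H_1$ or $\mathbf H_2$.

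Let $\mathbf X\subseteq\mathbf C_4$. If it lacks Strong Irreducibility, it lies in $\mathbf C_6$. If it lacks Success, it lies in $\mathbf C_5$. If it lacks both Monotonicity and CM, it lies in $\mathbf C_7$. Otherwise it includes $\mathbf H_3$ or $\mathbf H_4$.

In the rest of this proof, $x=1^n$ and $y=0^n$.

▶ *The sets $\mathbf H_2$ and $\mathbf H_3$.* Take $\mathcal D=\{x\}$. Monotonicity, together with Validity on the dataset $\mathbb F$, makes every returned explanation real. So $\emptyset\in\mathbf L(\mathbf Q)$ implies that $\kappa$ is constant. Conversely, let $\kappa$ be constant. Then $\mathbf H_2$ gives $\emptyset\in\mathbf L(\mathbf Q)$, and $\mathbf H_3$ gives $\mathbf L(\mathbf Q)=\{\emptyset\}$. Testing $\emptyset$ therefore decides whether $\kappa$ is constant. This needs $2^n-1$ queries and is coNP-hard for circuits.

▶ *The set $\mathbf H_4$.* For $u\ne x$, let $\kappa_u$ be 0 at $u$ and 1 elsewhere. A subset of $x$ is real under $\kappa_u$ exactly when it has a literal contradicted by $u$. On the dataset $\mathbb F$, Success, Validity and Strong Irreducibility thus force a one-literal explanation of $x$. By CM, it is also returned on the dataset $\{x\}$.

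Under the constant classifier 1, Strong Irreducibility forbids every one-literal explanation. So the tests of the $n$ literals of $x$ distinguish this classifier from every $\kappa_u$. One of these tests makes at least $(2^n-1)/n$ queries.

For circuits, let $\varphi$ have at most one model, and first check whether $x$ is a model. If it is not, $\neg\varphi$ is either the constant 1 or some $\kappa_u$. The Valiant–Vazirani theorem applies.

▶ *The set $\mathbf H_1$: queries.* Let $n>4k$ be odd and $\mathcal D=\{x,y\}$. For sets $S,T$ of $k$ features, put

$$Z^+(S)=\{z:|\hat z|<n/2,\ S\subseteq\hat z\},\qquad Z^-(T)=\{z:|\hat z|>n/2,\ T\cap\hat z=\emptyset\}.$$

Obtain $\kappa_S^+$, $\kappa_T^-$ and $\kappa_{S,T}$ by flipping majority on $Z^+(S)$, on $Z^-(T)$, and on both. All three give $x$ class 1 and $y$ class 0. The set $x|_S$ is real under $\kappa_S^+$, and $y|_T$ is real under $\kappa_T^-$. The tester accepts in both of these runs.

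Choose disjoint $S,T$ uniformly at random, and suppose that each run makes at most $q$ queries. Fixing $T$ fixes the second run. Each of its queries then lies in $Z^+(S)$ with probability at most $\big(\frac{n/2}{n-k}\big)^k\le(2/3)^k$. The symmetric bound holds for the first run and $Z^-(T)$.

If $2q(2/3)^k<1$, there is therefore a pair $S,T$ for which both runs are unchanged under $\kappa_{S,T}$. As $x|_S\cup y|_T$ is consistent, this violates Coherence. Hence $q\ge\frac12(3/2)^k$. Taking $n=4k+1$ gives $2^{\Omega(n)}$.

▶ *The set $\mathbf H_1$: circuits.* By Definition 1, a tester gives the same answer on all circuits that compute the same classifier. Let $\varphi$ have $d$ variables and at most one model. Choose a prime $p$ with $2d\le p\le4d$, and put

$$P=\{1,\dots,2d-1\}\times\mathbb Z_p,\qquad k=(2d-1)(p-1),\qquad n=k+|P|=2k+2d-1.$$

By a uniformly random bijection, identify the features with the disjoint union of a $k$-set $S$ and $P$. For $w\in\{0,1\}^d$, let $U_w\subseteq P$ be the graph of the polynomial $\sum_i w_iX^{i-1}$, and let $T_w=P\setminus U_w$. For each fixed $w$, the pair $(S,T_w)$ is a uniformly random pair of disjoint $k$-sets of features. We reuse the classifiers above, whose definitions do not need $n>4k$.

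Let $\kappa$ be majority flipped on $Z^+(S)$ and on $Z^-(T_w)$ for every model $w$ of $\varphi$. If $z\in Z^-(T_w)$, then $\hat z\setminus S$ consists of at least $d$ points of $U_w$. Interpolation thus recovers the only candidate $w$ from $z$. One can then check that $w$ is a model and that $z\in Z^-(T_w)$. So a circuit for $\kappa$ can be built in polynomial time.

Test $x|_S$ under $\kappa$, and test $y|_S$ under $z\mapsto1-\kappa(\bar z)$. Declare $\varphi$ satisfiable if either test rejects.

If $\varphi$ has no model, the two classifiers are $\kappa_S^+$ and $\kappa_S^-$, and both tests accept. If its only model is $w$, they are $\kappa_{S,T_w}$ and $\kappa_{T_w,S}$. For every disjoint pair $(A,B)$ of $k$-sets, Coherence excludes $x|_A$ or $y|_B$ under $\kappa_{A,B}$. Since $(S,T_w)$ and $(T_w,S)$ are both uniform, the two rejection probabilities sum to at least 1. One of them is at least $1/2$, and the Valiant–Vazirani theorem applies. ∎

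### Proof of Theorem 2

▶ *Weakly tractable sets.* Theorem 1 covers $\mathbf C_1,\mathbf C_2,\mathbf C_5,\mathbf C_7$. For $\mathbf C_3$, returning $x$ is a finder for $\mathbf L_w$. For $\mathbf H_4$, let $\mathbf L(\mathbf Q)$ consist of the $\mathcal D$-valid sets $E\subseteq x$ such that no $E\setminus\{l\}$ with $l\in E$ is real. This explainer satisfies Strong Irreducibility and CM. It includes $\mathbf L_{dc}(\mathbf Q)$, so it satisfies Success and has a polynomial-time finder.

▶ *Case analysis.* The six sets are pairwise incomparable, and only subsets of $\mathbf C_4$ remain. Such a subset lies in $\mathbf C_3$ or $\mathbf C_5$ unless it has both Success and Strong Irreducibility. If it also has Monotonicity, it includes $\mathbf H_3$. Otherwise it equals $\mathbf H_5$ or lies in $\mathbf C_7$ or $\mathbf H_4$.

▶ *The set $\mathbf H_3$.* By the previous proof, a finder returns the explanation $\emptyset$ exactly when $\kappa$ is constant. With $m=1$, this needs $2^n-1$ queries.

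▶ *The set $\mathbf H_5$.* Let $s\ge2$, $r=s^24^s$, $n=8rs+1$, $x=1^n$ and $y=0^n$. Choose uniformly $2r$ pairwise disjoint $s$-sets of features $S_1,\dots,S_r,T_1,\dots,T_r$. Let $u_j$ be 0 exactly on $S_j$, and let $v_j$ be 1 exactly on $T_j$. Put

$$Z^+=\{u_1,\dots,u_r\}\cup\{z:|\hat z|<n/2,\ \hat z\text{ meets every }S_j\},$$
$$Z^-=\{v_1,\dots,v_r\}\cup\{z:|\hat z|>n/2,\ \hat z\text{ includes no }T_j\}.$$

Neither set contains $x$ or $y$. Run the finder on $x$, with dataset $\{x,y,u_1,\dots,u_r\}$, under majority flipped on $Z^+$. Each $u_j$ has class 0, so by Validity the output $E$ has a literal in every $S_j$. Any subset of $x$ with this property is real. By Strong Irreducibility, $E$ therefore uses only features of $\bigcup_jS_j$.

Symmetrically, run the finder on $y$, with dataset $\{x,y,v_1,\dots,v_r\}$, under majority flipped on $Z^-$. Its output $E'$ uses only features of $\bigcup_jT_j$. Hence $E\cup E'$ is consistent.

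Fix the sets $T_j$, which fixes the second run, and fix an instance $z$. The probability that $z$ is some $u_j$ is at most

$$r\Big/\binom{n-rs}{s}\le r(7r)^{-s}\le2^{-s^2}.$$

Now suppose that $|\hat z|<n/2$, and draw the elements of $S_1,\dots,S_r$ one at a time. At each draw, more than $n/2-2rs>n/4$ unused features lie outside $\hat z$. So each $S_j$ misses $\hat z$ with conditional probability at least $4^{-s}$, and $\hat z$ meets them all with probability at most $(1-4^{-s})^r\le e^{-s^2}$. Altogether $\Pr[z\in Z^+]\le2^{1-s^2}$. The symmetric bound holds for $Z^-$ when the sets $S_j$ are fixed.

Suppose that each run makes at most $q$ queries, where $(q+r)2^{2-s^2}<1$. Then, for some outcome, the dataset and queries of the first run avoid $Z^-$, and those of the second avoid $Z^+$. Both runs are unchanged under majority flipped on $Z^+\cup Z^-$. For this classifier, CM makes $E$ and $E'$ explanations on the dataset $\{x,y\}$, which violates Coherence. Hence $q\ge2^{s^2-2}-r=n^{\Omega(\log n)}$, while $m=r+2\le n$. ∎

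### Proof of Theorem 3

There are $mn$ calls to Check, each making at most $m-1$ queries. So $W$ has polynomial size throughout, and the computation takes polynomial time.

▶ The set $x$ is $W$-secure for every $W\supseteq\mathcal D$. Indeed, a subset of a rival that is consistent with $x$ is contained in $x$, and is thus refuted by $x$. Every later value of $E_x$ was accepted by Check. By Proposition 2, the final $E_x$ is $W^*$-secure.

▶ If $l$ belongs to the final $E_x$, then a superset of $E_x\setminus\{l\}$ was rejected. So $E_x\setminus\{l\}$ is not $W^*$-valid, and $E_x$ is $W^*$-concise.

▶ This gives Success and a finder. Feasibility holds by definition. Validity and Strong Irreducibility follow from $\mathcal D\subseteq W^*\subseteq\mathbb F$. The same $W^*$ serves all instances of $\mathcal D$, so security gives Coherence. Finally, a tester computes $W^*$ and checks that $E\subseteq x$ is $W^*$-valid, that no $E\setminus\{l\}$ is, and that $y_E$ is not $W^*$-valid for any rival $y$. ∎

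### Proof of Theorem 4

▶ *Axioms and testing.* Feasibility, Validity, Success and the cost of testing follow from Definition 7. For Coherence, suppose that $E\subseteq x$ and $E'\subseteq y$ are returned for rivals $x,y$ and are consistent. Validity rules out $E=x$ and $E'=y$.

If $x,y$ are near, then $y[E]\subseteq x\cup y$ contains both $E$ and $E'$, so it would have both classes. If they are far, no feature with index in $\Delta(x,y)$ is assigned by both $E$ and $E'$, since $x$ and $y$ differ there. Hence $M(x,y,E)+M(y,x,E')\le0$, although both terms are positive.

▶ *Choosing the maps.* Choose all values $h_i(v)$ independently and uniformly. If $x,y$ differ on $d$ features, then $2^{-|\Delta(x,y)|}$ has expectation $(3/4)^d$. As $m^2(3/4)^\ell\le\varepsilon/(4m)$, Markov's inequality gives

$$\sum_{x,y\in\mathcal D\text{ far}}2^{-|\Delta(x,y)|}\le\frac{\varepsilon}{2m}\tag{1}$$

with probability at least $1/2$. This condition is easy to check, so $O(\log(2/\delta))$ trials achieve it with probability at least $1-\delta/2$. Fix such maps.

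▶ *Choosing the weights.* For $s\in\{-1,1\}^n$, put

$$\sigma_x(s)=\lambda_x+\sum_i2^{i-1}s_ih_i(x_i),\qquad V_x(\lambda)=\{s:\sigma_x(s)\ge\sigma_y(s)\text{ for all }y\in\mathcal D\}.$$

Draw independent uniform vectors $s^1,\dots,s^N$ and minimise

$$\Phi(\lambda)=\frac1N\sum_{a=1}^N\max_{x\in\mathcal D}\sigma_x(s^a)-\frac1m\sum_{x\in\mathcal D}\lambda_x.$$

This can be written as a linear program, and $\Phi\ge-2^n$. So a rational minimiser $\lambda$ is found in polynomial time. The right derivative of $\Phi$ in $\lambda_x$ is the fraction of the $s^a$ lying in $V_x(\lambda)$, minus $1/m$. At the minimiser, this fraction is therefore at least $1/m$ for every $x$.

Each inequality defining $V_x(\lambda)$ compares a fixed function of $s$ with a threshold. So at most $m(2^n+1)^m$ distinct sets $V_x(\lambda)$ arise as $x$ and $\lambda$ vary. Apply Hoeffding's inequality to all of them, with a sufficiently large $N=O\big(m^2\varepsilon^{-2}(mn+\log(1/\delta))\big)$. With probability at least $1-\delta/2$, all their empirical and true densities differ by at most $\varepsilon/(2m)$. In that case

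$$|V_x(\lambda)|/2^n\ge(1-\varepsilon/2)/m\quad\text{for every }x\in\mathcal D.\tag{2}$$

▶ *Recall.* Fix $x$. The map $s\mapsto E=\{(f_i,x_i):s_i=h_i(x_i)\}$ is a bijection onto the subsets of $x$, and $\sigma_x(s)-\sigma_y(s)=M(x,y,E)$. Different choices of signs give different sums of distinct powers of two. So $M(x,y,E)=0$ for at most a fraction $2^{-|\Delta(x,y)|}$ of the sets $E$. By (1) and (2), the family

$$\mathcal A=\{E\subseteq x: M(x,y,E)>0\text{ for all }y\in\mathcal D\text{ far from }x\}$$

has density at least $(1-\varepsilon)/m$.

Both $\mathcal A$ and $\mathbf L_w(\mathbf Q)$ are upward closed among the subsets of $x$. By the Harris–Kleitman inequality, $\mathcal A$ contains at least a fraction $(1-\varepsilon)/m$ of $\mathbf L_w(\mathbf Q)$, whatever the classifier. Real explanations are $\mathcal D$-valid and meet the condition on near rivals. So all those in $\mathcal A$ are returned. ∎

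### Proof of Theorem 5

We couple two runs of the tester, under different classifiers, on consistent explanations of two rivals. We show that both runs can accept while receiving the same answers to all their common queries. The focus on common queries is familiar from black-box separations [13].

Write $m=2^t$ and $n=tb$, and let $k=\lfloor b^{1/3}\rfloor$. Asymptotic notation refers to $b\to\infty$. Suppose that the tester makes at most $q$ queries.

▶ *The classifiers.* Split the features into blocks $B_1,\dots,B_t$ of size $b$. Let $\mathcal D$ consist of the $m$ instances that are constant on each block. For $x\in\mathcal D$, let $\chi(x)$ be the parity of the number of blocks on which $x$ is 1.

An instance $u$ is *close* to $x\in\mathcal D$ if it agrees with $x$ on at least two thirds of every block. This holds for at most one $x$. Let $\kappa_0(u)=\chi(x)$ if $u$ is close to $x$, and let $\kappa_0(u)$ be the parity of $|\hat u|$ if there is no such $x$.

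For $x\in\mathcal D$ and a set $S$ with $k$ features in each block, let $\kappa_{x,S}(u)$ be $\chi(x)$ if $x|_S\subseteq u$, and $\kappa_0(u)$ otherwise. All these classifiers equal $\chi$ on $\mathcal D$.

▶ *Their real explanations.* Under $\kappa_{x,S}$, the $2^{n-tk}$ sets $x|_A$ with $A\supseteq S$ are real. Now let $f\in S\setminus A$, and suppose that $|A\cap B_1|<3b/5$. For large $b$, there are two instances containing $x|_A$ such that:

- they differ from each other in exactly one feature;
- both disagree with $x$ at $f$;
- they agree with $x$ on $\lceil3b/5\rceil$ and $\lceil3b/5\rceil+1$ features of $B_1$, respectively.

Both are classified by parity, so $x|_A$ is not real. By Hoeffding's inequality, at most $2^{n+1}e^{-b/50}=o(2^{n-tk})$ real explanations therefore fail to include $x|_S$.

Let $\nu$ be the following law on pairs of subsets of a block: $S_j$ is a uniform $k$-subset, and $A_j$ is a uniform superset of $S_j$. An *$x$-run* draws $(S_j,A_j)$ from $\nu$ independently in each block. It then tests $x|_A$ under $\kappa_{x,S}$, where $S=\bigcup_jS_j$ and $A=\bigcup_jA_j$. By the preceding count and the recall assumption, it accepts with probability at least $(1+\varepsilon)/m-o(1)$.

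▶ *Choosing two rivals.* Fix $\delta>0$ with $(1+\delta)^t/m+t\delta<(1+\varepsilon)/m$. Call a value of $(S_j,A_j)$ *good* for $x$ if, conditionally on it, the $x$-run accepts with probability at least $\delta$. Let $p_{x,j}$ be the $\nu$-probability of a good value.

The $x$-run accepts with probability at most $\prod_jp_{x,j}+t\delta$. For large $b$, it follows that $\prod_jp_{x,j}>((1+\delta)/2)^t$ for every $x$. Multiply these inequalities, pairing $p_{x,j}$ with $p_{y,j}$, where $y$ is $x$ flipped on $B_j$. Some pair has product greater than $((1+\delta)/2)^2$, and hence

$$p_{x,j}+p_{y,j}>1+\delta.\tag{3}$$

Fix these $x,y,j$. Note that $x$ and $y$ are rivals.

▶ *Coupling the runs.* Primes denote the data of the $y$-run. In blocks other than $B_j$, the two runs draw independently from $\nu$. In $B_j$, draw $(S_j,A_j)$ from $\nu$ conditioned on $|A_j|\le b-2k$, an event of probability $1-o(1)$. Choose a uniform $k$-subset $G$ of $B_j\setminus A_j$. Put $A'_j=B_j\setminus(A_j\cup G)$, and choose a uniform $k$-subset $S'_j$ of $A'_j$. Since $x,y$ differ only on $B_j$ and $A_j\cap A'_j=\emptyset$, the set $x|_A\cup y|_{A'}$ is always consistent.

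Under $\nu$, the size $|A_j|$ has the law of $Y+k$, where $Y$ is binomial with parameters $b-k$ and $1/2$. Up to the conditioning, $|A'_j|=b-2k-Y$ has the law of $Y-k$. By unimodality, shifting $Y$ by one changes its law by its largest point probability, $O(b^{-1/2})$, in total variation. So the two laws differ by $O(k/\sqrt b)=o(1)$.

Given its sizes, each pair of sets is uniform. Hence $(S_j,A_j)$ and $(S'_j,A'_j)$ each have a law within $o(1)$ of $\nu$. By (3), both are good with probability at least $\delta-o(1)$. Given these pairs, the runs are independent. For large $b$, both runs therefore accept with probability at least $\delta^3/2$.

▶ *Common queries.* The coupling is invariant under permutations within blocks. This has two consequences.

- Given the data of the $x$-run, each of $G$ and $S'_j$ is a uniform $k$-subset of $B_j\setminus A_j$. For $i\ne j$, $S'_i$ is a uniform $k$-subset of $B_i$.
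- Given the data of the $y$-run, each of $G$ and $S_j$ is a uniform $k$-subset of $B_j\setminus A'_j$. For $i\ne j$, $S_i$ is a uniform $k$-subset of $B_i$.

The data of a run determine its queries. Call the outcome *regular* if the following holds for both runs: on each of the $t+1$ random subsets listed for that run, each of its queries has a density of ones within $1/12$ of its density on the corresponding parent set. By Hoeffding's inequality, regularity fails with probability at most $4q(t+1)e^{-k/72}$.

Consider a regular outcome and an instance $u$ queried by both runs. We claim that $\kappa_{x,S}(u)=\kappa_0(u)$. This is immediate unless $x|_S\subseteq u$, so assume the latter. Let $\alpha(X)$ be the fraction of $X$ on which $u$ agrees with $x$, and recall that $x$ is constant on blocks. Then $\alpha(S_i)=1$ for all $i$. As $u$ is a query of the $y$-run,

$$\alpha(B_i)\ge\tfrac{11}{12}\ \ (i\ne j),\qquad\alpha(B_j\setminus A'_j)\ge\tfrac{11}{12},\qquad\alpha(G)\ge\tfrac{10}{12}.$$

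As $u$ is also a query of the $x$-run, the last inequality gives $\alpha(B_j\setminus A_j)\ge\frac9{12}$. The sets $B_j\setminus A'_j$ and $B_j\setminus A_j$ cover $B_j$. So $u$ disagrees with $x$ on at most $b/12+3b/12=b/3$ features of $B_j$. Thus $u$ is close to $x$, which proves the claim. Symmetrically, $\kappa_{y,S'}(u)=\kappa_0(u)$.

▶ *Conclusion.* If $4q(t+1)e^{-k/72}<\delta^3/2$, then both runs accept in some regular outcome. There is then a single classifier that equals $\chi$ on $\mathcal D$ and agrees with all answers in both runs. Under it, the consistent sets $x|_A$ and $y|_{A'}$ are both returned, which violates Coherence. Hence $q=\Omega(e^{k/72})=2^{\Omega(n^{1/3})}$. ∎

### Proof of Theorem 6

▶ Take a universal family $\mathcal R$ for sets of at most $2k$ features, and put

$$W=\mathcal D\cup\{y[x|_R]:x,y\in\mathcal D,\ R\in\mathcal R\}.$$

Return $x$ and its $W$-valid subsets of size at most $k$. The running time, the recovery of short real explanations and all the axioms except Coherence are immediate.

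Suppose that consistent sets $E\subseteq x$ and $E'\subseteq y$ are returned for rivals. Validity rules out $E=x$ and $E'=y$, so both have size at most $k$. Choose $R\in\mathcal R$ that contains the features of $E$ and no other feature of $E'$. Then $y[x|_R]\in W$ contains $E\cup E'$, so one of $E,E'$ is not $W$-valid, a contradiction.

▶ The query argument for $\mathbf H_1$ in the proof of Theorem 1 uses Strong Completeness only for real explanations of size $k$. It therefore gives the stated lower bound. ∎
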